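# Sparse PCA without a Hard Phase: A Sharp Fourth-Moment Bound and Heavy-Tailed Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spiked Wigner model with a Bernoulli($\varepsilon$) spike, approximate message passing (AMP) attains the minimum mean squared error (MMSE) at every signal-to-noise ratio, provided $\varepsilon$ exceeds a critical density. We determine how far this density can be lowered when the nonzero entries follow a general law with unit second moment. As $\varepsilon\to0$, the least fourth moment for which AMP remains optimal at every signal-to-noise ratio is $(1+o(1))\log(1/\varepsilon)$. Pareto and Student laws of tail index $\alpha\in(2,4)$ have no hard phase at any sufficiently small density, and none at any density if $\alpha$ is close enough to $2$. For these laws and every expected support size $1\ll k\ll n$, we also prove a single-letter formula for the MMSE and attain it, to any fixed accuracy, with $O(n^2)$ operations.

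## I. Introduction

Let $Y$ be a symmetric $n\times n$ matrix with zero diagonal and entries
$$Y_{ij}=\sqrt{\lambda/n}\;x_ix_j+Z_{ij},\qquad i<j. \tag{1}$$
The $Z_{ij}$ are i.i.d. $\mathsf N(0,1)$ and independent of $x$. The $x_i$ are i.i.d. copies of $X=BA$, where $B\sim\mathsf{Ber}(\varepsilon)$. The *amplitude* $A$ is independent of $B$, is almost surely nonzero, and satisfies $\mathbb EA^2=1$. Throughout,
$$k=n\varepsilon,\qquad L=\log(1/\varepsilon).$$
The error of an estimator $\widehat X(Y)$ is
$$\mathsf{mse}(\widehat X)=\frac1{n(n-1)\varepsilon^2}\sum_{i\ne j}\mathbb E(\widehat X_{ij}-x_ix_j)^2,$$
so that the zero estimator has error one. Its minimum over all estimators is $\mathsf{mmse}(\lambda,n)$. We write $\mathsf{mse}_{\rm AMP}(\lambda)$ for the limiting error of Bayes-optimal AMP, defined in Section II.

For $A=1$ and $\varepsilon$ above a critical density, which they estimate at about $0.05$, Deshpande and Montanari [1] proved that
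$$\lim_{n\to\infty}\mathsf{mmse}(\lambda,n)=\mathsf{mse}_{\rm AMP}(\lambda)\quad\text{for every }\lambda>0. \tag{2}$$
Call the pair $(\varepsilon,A)$ *gapless* if (2) holds. Say that it has a *hard phase* if the left side is strictly smaller for all but countably many $\lambda$ in some open interval.

Our first result measures how uneven the amplitudes must be for (2) to survive at small density.

**Theorem 1.** *For every $\delta\in(0,1)$ and all sufficiently small $\varepsilon$:*

*(a) every amplitude with $\mathbb EA^4\le(1-\delta)\log(1/\varepsilon)$ has a hard phase at density $\varepsilon$;*

*(b) some bounded positive amplitude, depending on $\varepsilon$, has $\mathbb EA^4\le(1+\delta)\log(1/\varepsilon)$ and is gapless at density $\varepsilon$.*

**Remark I.1.** An amplitude that is gapless at all densities must therefore have infinite fourth moment. Theorem 2 shows that such amplitudes exist: Pareto laws with index close enough to $2$ have critical density zero.

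**Remark I.2.** Theorem 3 lets $\varepsilon\to0$ with $n$, assuming $k\to\infty$. For a Pareto amplitude of index $3$ and $\lambda=2\gamma L/\varepsilon$, it gives the limiting MMSE $(1-\gamma^2/9)_+$. An efficient algorithm attains this value even when $k\ll\sqrt n$.

### Background and Motivation

The limiting MMSE is now known for every fixed prior with finite second moment [3], [4]. Lesieur, Krzakala and Zdeborová [2] compared it with the AMP error for Bernoulli, Rademacher–Bernoulli and Gauss–Bernoulli priors, and found a hard phase at small density in each case. For Bernoulli spikes whose density vanishes slowly enough, estimation becomes possible at $\lambda\sim4L/\varepsilon$, whereas AMP needs $\lambda$ of order $\varepsilon^{-2}$ [5].

There is good evidence that these gaps are computational. Planted clique reduces to the detection of sparse components [6]. For subgaussian priors, polynomials of low degree cannot improve on AMP [7], [8]. Our negative results concern AMP, and say something about other algorithms only through such theorems.

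Our positive results show that sparsity alone does not force a gap. A few large coordinates can reveal a larger number of moderate ones, which in turn reveal the rest. We determine when this process loses nothing against the posterior mean.

### Other related work

The closest work is that of Xu, Wang and Eldar [9] on the spiked covariance model. Their sample size bound improves from order $k^2\log n$ towards $k\log n$ as the energy of the spike concentrates. Jagatap and Hegde [10] found a similar benefit of power-law decay in sparse phase retrieval. The idea of growing an estimate from its largest coordinates comes from this literature. Those results are sufficient conditions, up to constants. Here we obtain the exact Bayes error at each signal-to-noise ratio, and a converse with a sharp constant.

Choosing amplitudes so that an iterative decoder does not stall is the idea behind power allocation in sparse superposition codes [11], [12]. The threshold $\sqrt{2\log(1/\varepsilon)}$ for sparse normal means is classical [13]. The area argument of Section IV is adapted from [1].

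### Organization

Section II describes the algorithms and states Theorems 2 and 3. Section III proves Theorems 1 and 2, and Section IV proves Theorem 3.

## II. Algorithm and main results

Below, $N\sim\mathsf N(0,1)$ is independent of everything else, with density $\phi$ and distribution function $\Phi$. An error value is *attained in quadratic time* if, for each $\delta>0$, some algorithm has asymptotic error at most $\delta$ above it and uses $O(n^2)$ operations. The algorithm knows the model parameters, and may evaluate fixed scalar functions and draw Gaussian variables.

### A. Approximate Message Passing

Fix $\varepsilon$ and $\lambda$. Start from $x^0=\sqrt{s_0}\,x+g$, with $g$ an independent standard Gaussian vector, and iterate
$$x^{t+1}=n^{-1/2}Yf_t(x^t)-\mathsf b_tf_{t-1}(x^{t-1}),\qquad f_{-1}=0.$$
The functions $f_t$ are bounded, smooth and Lipschitz. With $W_t=\sqrt{s_t}X+N$, we normalize them by $\mathbb Ef_t(W_t)^2=1$ and set
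$$\mathsf b_t=\mathbb Ef_t'(W_t),\qquad \sqrt{s_{t+1}}=\sqrt\lambda\,\mathbb E[Xf_t(W_t)]\ge0 .$$
The estimate is $\hat x\hat x^{\mathsf T}$, where $\hat x=\sqrt{s_{t+1}/\lambda}\,f_t(x^t)$.

### B. State evolution

For fixed $t$, the empirical law of $(x_i,x_i^t)$ converges in probability, in quadratic Wasserstein distance, to the law of $(X,W_t)$ [14], [15, Section 3]. The iterates depend continuously on $n^{-1/2}Y$ in operator norm and on $n^{-1/2}x^0$ in Euclidean norm, uniformly in $n$. The missing diagonal is therefore harmless, and by truncation a second moment of $X$ suffices.

Define the nondecreasing function
$$F(s)=\mathbb E\big[\mathbb E[X\mid\sqrt sX+N]^2\big].$$
By Cauchy–Schwarz, $s_{t+1}\le\lambda F(s_t)$. Equality is approached when $f_t$ approximates the normalized posterior mean. Iterating $s_{t+1}=\lambda F(s_t)$ and then letting $s_0\downarrow0$ gives
$$s_{\rm AMP}(\lambda)=\inf\{s>0:\lambda F(s)\le s\},\qquad \mathsf{mse}_{\rm AMP}(\lambda)=1-\Big(\frac{s_{\rm AMP}(\lambda)}{\lambda\varepsilon}\Big)^2 .$$
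If $\mathbb EA\neq0$, one can take $s_0=0$, so no side information is needed. For the centered amplitudes in Theorem 2(a), we construct the initialization from $Y$.

We use the following theorem of Lelarge and Miolane [4], valid for every prior with finite second moment. For all but countably many $\lambda$, the function
$$\Psi_\lambda(s)=\int_0^s\big(F(r)-r/\lambda\big)\,dr$$
has a unique maximizer $s^*\ge0$, and
$$\lim_{n\to\infty}\mathsf{mmse}(\lambda,n)=1-\big(s^*/(\lambda\varepsilon)\big)^2 . \tag{3}$$

### C. Main Result

Let $T(u)=\mathbb E[A^2;|A|>u]$ be the energy above level $u$.

**Definition II.1.** For $\alpha\in(2,4)$, the amplitude $A$ is *$\alpha$-heavy* if $u^{\alpha-2}T(u)$ is nondecreasing on $(0,\infty)$ and $\liminf_{u\to\infty}u^\alpha\,\mathbb P(|A|>u)>0$.

Both conditions hold if $|A|$ has a density $\pi$ with $u^{\alpha+1}\pi(u)$ nondecreasing. After normalization, this covers the Pareto law of index $\alpha$ and the Student law with $\alpha$ degrees of freedom. It also covers any amplitude multiplied by an independent Pareto variable of index $\alpha$.

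**Theorem 2.** *(a) For each $\alpha\in(2,4)$ there is $\varepsilon_0(\alpha)>0$ such that every $\alpha$-heavy amplitude is gapless at every fixed density $\varepsilon\le\varepsilon_0(\alpha)$. Its limiting MMSE is then attained in quadratic time for every $\lambda>0$. There is an absolute constant $\alpha_0>2$ such that one can take $\varepsilon_0(\alpha)=1$ for $\alpha\le\alpha_0$.*

*(b) If $u^2T(u)$ is not nondecreasing, then $A$ has a hard phase at every sufficiently small density. The same holds for the Pareto law of index $4$.*

Thus a Pareto amplitude is gapless at all small densities exactly when its index is below $4$. The proof does not give a numerical value for $\alpha_0$.

### D. Vanishing density

If $A$ is $\alpha$-heavy, then $u^2T(u)$ is continuous and increases strictly from $0$ to $\infty$. For $\gamma>0$, let $u_\gamma$ be the solution of
$$u^2T(u)=1/\gamma .$$

**Theorem 3.** *Fix $\gamma>0$ and an $\alpha$-heavy amplitude with $\alpha\in(2,4)$. Let $\varepsilon=\varepsilon_n\to0$ with $n\varepsilon\to\infty$, and let $\lambda=2\gamma L/\varepsilon$. Then*
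$$\lim_{n\to\infty}\mathsf{mmse}(\lambda,n)=1-T(u_\gamma)^2,$$
*and this value is attained in quadratic time.*

The algorithm starts from one large entry of $Y$ and grows it into a weak estimate. It then runs a bounded number of thresholded power iterations.

## III. Proof of Theorems 1 and 2

Write $h(s)=F(s)/s$. We deduce both theorems from five propositions, which are proved afterwards.

**Proposition III.1.** *If $h$ is strictly decreasing, then $(\varepsilon,A)$ is gapless and $\mathsf{mse}_{\rm AMP}$ is continuous. If $h$ is not nonincreasing, there is a hard phase.*

**Proposition III.2.** *Let $\varepsilon\to0$.*

*(a) Let $A$ depend on $\varepsilon$, with $h$ nonincreasing and $\sup_uu^2T(u)\le L^2$. For fixed $\delta\in(0,1/4)$, uniformly over $L\le u\le\varepsilon^{\delta-1/2}$,*
$$u^2T(u)\ge\Big(\frac12-o(1)\Big)\Big(1+\frac{4\log u}L\Big).$$

*(b) If $A$ is fixed and $T$ is continuous at $u>0$, then $F(2L/u^2)/\varepsilon\to T(u)$.*

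**Proposition III.3.** *Fix $\delta\in(0,1)$. Let $A$ be proportional to a variable $A_0$ with density*
$$\pi(u)=c\,u^{-5}\Big(1+\frac{4\log u}L\Big)^{1+\delta},\qquad1\le u\le R:=L^2/\sqrt\varepsilon .$$
*Then $h$ is strictly decreasing for all sufficiently small $\varepsilon$.*

**Proposition III.4.** *There are $\varepsilon_0(\alpha)>0$, equal to $1$ for $\alpha$ close enough to $2$, such that $h$ is strictly decreasing whenever $A$ is $\alpha$-heavy and $\varepsilon\le\varepsilon_0(\alpha)$.*

**Proposition III.5.** *Let $A$ be $\alpha$-heavy, $k\to\infty$, and $\lambda\varepsilon\ge c_0(1+L)$ for a constant $c_0>0$. For each $\delta\in(0,1)$ there is $q_0>0$ with the following property. Given a fixed set $S$ of $\lfloor\delta n\rfloor$ coordinates, one can compute from $Y_{S\times S}$, in $O(n^2)$ operations, a unit vector $v$ supported on $S$ such that*
$$\liminf_{n\to\infty}\mathbb P\big(\langle v,x\rangle^2\ge q_0k\big)\ge1-\delta .$$

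*Proof of Theorem 1.* Suppose that, along a sequence $\varepsilon\to0$, there are amplitudes with $\mathbb EA^4\le(1-\delta)L$ and no hard phase. Then $h$ is nonincreasing and $u^2T(u)\le\mathbb EA^4\le L$. Proposition III.2(a) gives, for every small $\delta'>0$,
$$\mathbb EA^4=\int_0^\infty2uT(u)\,du\ge(1-o(1))\,L\int_0^{1/2-\delta'}(1+4t)\,dt .$$
The last integral tends to $1$ as $\delta'\to0$. This contradiction proves (a).

In Proposition III.3, dominated convergence gives $c\to4$, $\mathbb EA_0\to4/3$ and $\mathbb EA_0^2\to2$. Hence
$$\mathbb EA^4=(1+o(1))\,L\int_0^{1/2}(1+4t)^{1+\delta}dt\le(3^\delta+o(1))L .$$
As $\delta$ is arbitrary, Proposition III.1 gives (b). ∎

To pass from convergence in probability to mean squared error, note that $k\to\infty$ implies $\|x\|^2/k\to1$ in $L^1$ and $\max_ix_i^2/k\to0$ in probability. So if $\|\hat x\|^2\le2k$, which we enforce by rescaling, then
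$$\mathsf{mse}(\hat x\hat x^{\mathsf T})\le1+\mathbb E\,\frac{\|\hat x\|^4-2\langle\hat x,x\rangle^2}{k^2}+o(1). \tag{4}$$
The integrand is uniformly integrable, and an event of probability $\delta$ contributes $O(\delta)+o(1)$.

*Proof of Theorem 2.* Gaplessness in (a) follows from Propositions III.1 and III.4. If $\mathbb EA\ne0$, AMP started at $s_0=0$ attains the limit.

If $\mathbb EA=0$, take $v$ from Proposition III.5 and condition on $(x_S,Y_{S\times S})$. Then
$$z=Y_{S^c\times S}\,v=\mu\,x_{S^c}+g,\qquad\mu=\sqrt{\lambda/n}\,\langle v,x\rangle, \tag{5}$$
where $g$ is standard Gaussian and independent of $(x_{S^c},Z_{S^c\times S^c})$. On the success event, $\mu^2\ge\lambda\varepsilon q_0=:2s_0$, and $\|z\|^2$ estimates $|\mu|$ consistently. Rescaling $z$ and adding independent noise produces $\pm\sqrt{s_0}\,x_{S^c}$ plus standard Gaussian noise, up to an error of norm $o_P(\sqrt n)$.

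If $X$ is symmetric, the sign is irrelevant. Otherwise the laws of $\pm\sqrt{s_0}X+N$ differ, and the empirical distribution identifies the sign. Now run AMP on $Y_{S^c\times S^c}$, whose signal-to-noise ratio tends to $(1-\delta)\lambda$, and estimate the remaining entries by zero. Since $h$ is strictly decreasing, state evolution converges to $s_{\rm AMP}((1-\delta)\lambda)$ from every $s_0>0$. Apply (4) and let $\delta\to0$.

For (b), right-continuity of $T$ lets us choose continuity points $u_1<u_2$ with $u_1^2T(u_1)>u_2^2T(u_2)$. By Proposition III.2(b), $h(2L/u_1^2)>h(2L/u_2^2)$ for small $\varepsilon$, so $h$ is not nonincreasing. For the Pareto law of index $4$ we have $u^2T(u)\le1/2$. This contradicts the conclusion of Proposition III.2(a) at $u=\varepsilon^{-1/4}$, so again $h$ is not nonincreasing. ∎

### A. Proof of Proposition III.1

We have $\Psi_\lambda'(s)=s(h(s)-1/\lambda)$ and $h(\infty)=0$. If $h$ is strictly decreasing, then $s_{\rm AMP}(\lambda)$ is the unique maximizer of $\Psi_\lambda$ and is continuous in $\lambda$. So (3) gives (2) outside a countable set. Monotonicity of $\mathsf{mmse}(\cdot,n)$ extends it to every $\lambda$.

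Now suppose $h(s_1)<h(s_2)$ for some $s_1<s_2$, and let $m=\inf_{(0,s_2]}h$. Linear estimation gives $h(s)\ge\varepsilon^2/(1+\varepsilon s)$, so $0<m<h(s_2)$. Choose $s_3<s_2$ and $b>0$ with $h\ge m+b$ on $[s_3,s_2]$. If $m<1/\lambda<m+b$, then $s_{\rm AMP}\le s_3$, and
$$\Psi_\lambda(s_2)-\Psi_\lambda(s_{\rm AMP})\ge\tfrac b2(s_2^2-s_3^2)-\tfrac12(1/\lambda-m)s_2^2 .$$
This is positive when $1/\lambda$ is close to $m$. Since $\Psi_\lambda$ is nondecreasing on $[0,s_{\rm AMP}]$, we get $s^*>s_{\rm AMP}$. By (3) there is a hard phase. ∎

### B. The scalar channel

For a square integrable variable $U$, let $W=U+N$ have density $p$, and put
$$\eta(y)=\mathbb E[U\mid W=y],\qquad G=\mathbb E\,\eta(W)^2,\qquad V=\mathbb E\big[\mathrm{Var}(U\mid W)^2\big].$$
The function $\eta=(\log(p/\phi))'$ is nondecreasing. For $U=\sqrt sX$ we have $G=sF(s)$. The formula $F'(s)=\mathbb E[\mathrm{Var}(X\mid\sqrt sX+N)^2]$ of [17] gives $V=s^2F'(s)$. Therefore
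$$h'(s)=(V-G)/s^3 . \tag{6}$$

For any function $f$ of at most linear growth, optimality of $\eta$ and Jensen's inequality give
$$G\ge\mathbb EU^2-\mathbb E(U-f(W))^2,\qquad V\le\mathbb E(U-f(W))^4 . \tag{7}$$
Taking $f(y)=y\mathbf 1\{|y|>t\}$ yields
$$G\ge\mathbb E[U^2-N^2;\,|W|>t]. \tag{8}$$
Since $\int\phi(y-u)^2/\phi(y)\,dy=e^{u^2}$, Minkowski's inequality gives
$$\Big(\int\frac{\big(\mathbb E[\psi(U)\phi(y-U)]\big)^2}{\phi(y)}dy\Big)^{1/2}\le\mathbb E\big[|\psi(U)|e^{U^2/2}\big]. \tag{9}$$

### C. Proof of Proposition III.2

**Lemma III.6.** *Suppose $\mathbb P(U=0)\ge1/2$, and let $\tau=\mathbb E[U^2;|U|>1]$. If $\zeta\in(0,1)$ and $(1-\zeta)M\ge1$, then*
$$\sqrt G\le\mathbb E[U^2;|U|>(1-\zeta)M]^{1/2}+3\,\mathbb E|U|+\Big(2\tau(1+\tau e^{M^2/2})e^{-\zeta^2M^2/2}\Big)^{1/2}.$$

*Proof.* Split $U=U_1+U_2+U_3$ at the levels $|U|=1$ and $|U|=(1-\zeta)M$. We bound each conditional mean in $L^2$. Jensen's inequality handles $U_3$. Since $p\ge\phi/2$, inequality (9) handles $U_1$.

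For $|y|\le M$ and $|u|\le(1-\zeta)M$ we have $\phi(y-u)/\phi(y)\le e^{(1-\zeta^2)M^2/2}$. Thus $|\mathbb E[U_2\mid W]|\le2\tau e^{(1-\zeta^2)M^2/2}$ on $\{|W|\le M\}$. Its $L^1$ norm is at most $\tau$, so this event contributes at most $2\tau^2e^{(1-\zeta^2)M^2/2}$ to the second moment. The complement contributes at most $\mathbb E[U_2^2;|N|>\zeta M]\le2\tau e^{-\zeta^2M^2/2}$. ∎

For (a), the I-MMSE identity [16] and the Gaussian capacity bound give
$$\int_0^{4L}(\varepsilon-F(s))\,ds=2I(X;\sqrt{4L}X+N)\le2H(B)+\varepsilon\log(1+4L)=(2+o(1))\varepsilon L .$$
Monotonicity of $F$ and $h$ gives $F(s)\le h(1)\max(s,1)$. Substituting, we find $h(1)\ge(1-o(1))\varepsilon/(4L)$. Hence, for $U=\sqrt sX$ and all $s\le1$,
$$G=s^2h(s)\ge(1-o(1))\frac{\varepsilon s^2}{4L}. \tag{10}$$

Fix a small $\zeta>0$. For $u$ in the stated range, take
$$M^2=2(L+4\log u),\qquad s=(1-\zeta)^2M^2/u^2 .$$
Then $2L\le M^2\le6L$ and $\varepsilon^{1-2\delta}\le s\le1$. Moreover,
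$$(\mathbb E|U|)^2\le\varepsilon^2s,\qquad\tau\le\varepsilon s^2L^2,\qquad\tau e^{M^2/2}\le36L^4 .$$
So the squares of the last two terms in Lemma III.6 are $o(\varepsilon s^2/L)$, uniformly in $u$. The square of the first term is $\varepsilon sT(u)$. By (10), $T(u)\ge(1-o(1))s/(4L)$. Letting $\zeta\to0$ proves (a).

For (b), take $M^2=2L$ and $s=2L/u^2$. Since $\tau\le\varepsilon s$, Lemma III.6 gives $\limsup G/(\varepsilon s)\le T((1-\zeta)u)$. In (8) take $t=(1+\zeta)M$. Then
$$\mathbb E[N^2;|W|>t]\le\varepsilon+\mathbb E[N^2;|N|>t]=o(\varepsilon s),$$
so $\liminf G/(\varepsilon s)\ge T((1+2\zeta)u)$. Let $\zeta\to0$. ∎

### D. Proof of Proposition III.3

Put $U=aBA_0$. By (6), it suffices to prove that $V<G$ eventually, along any sequence with $\varepsilon\to0$ and $a=a(\varepsilon)>0$.

If $a^2\le\varepsilon/L^2$, then $V\le\mathbb EU^4=O(\varepsilon a^4L)$, while $G\ge(\mathbb EU)^2\ge\varepsilon^2a^2$. So assume $a^2>\varepsilon/L^2$. Here $V/G$ can tend to $1$, and we need an exact formula for the difference.

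**Step 1: an identity.** Let
$$g(v)=\mathbb E\big[\eta(v+N)\,(2v-\eta(v+N))\big]\le v^2,\qquad G_0=(1-\varepsilon)\,\mathbb E\,\eta(N)^2 .$$
Then $G=\varepsilon\,\mathbb Eg(aA_0)-G_0$. If we vary $a$ and keep $\eta$ fixed, the right side remains a lower bound on $G$, by (7). The two sides therefore have the same derivative in $a$. Also $a\,\partial_aG=2(G+V)$, and
$$(u\pi)'=(\kappa-4)\pi,\qquad\kappa(u)=\frac{4(1+\delta)}{L+4\log u}.$$
Integration by parts in $u$ now gives
$$2(G-V)=\varepsilon\,\mathbb E[\kappa(A_0)g(aA_0)]+\varepsilon c\,g(a)-4G_0-\varepsilon R\pi(R)g(aR). \tag{11}$$

Let $\varrho(v)=\varepsilon\,(v/a)\,\pi(v/a)$, which is $v$ times the density of $U$. On $[a,aR]$, the function $\varrho$ decreases and $v^4\varrho(v)$ increases. Define
$$\tau=\varepsilon\min(a,1)^4,\qquad M^2=2\log(1/\tau),\qquad\bar M=\max(M,a),\qquad P=\varrho(\bar M).$$
Then $\varepsilon^4\le\tau\le\varepsilon$, $aR/\bar M\to\infty$ and $P\ge\tau/M^4$. Furthermore,
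$$\sup_{v\ge1/L}\varrho(v)+\mathbb P(U\ge1/L)=O(\tau L^4). \tag{12}$$
Any quantity of order $\tau^{1+b}$, with $b>0$ fixed, is $o(P)$. Set $\mu=\mathbb EU$ if $a\le1/L$, and $\mu=0$ otherwise.

**Step 2: the null coordinates.** We claim that
$$G_0\le(1+o(1))(\mu^2+P). \tag{13}$$
Fix $\zeta\in(0,1/20]$ and let $y_1=(1-\zeta)M$. Write $J=\eta p=\varrho*\phi=J_1+J_2$, where $J_1$ comes from $v\le1/L$.

On $y\le y_1$ use $p\ge(1-\varepsilon)\phi$. By (9), $\int J_1^2/\phi\le(1+o(1))\mu^2$. By (12), $J_2(y)=O(\tau L^4)\Phi(y)$, so
$$\int_{-\infty}^{y_1}J_2^2/\phi\le L^{O(1)}\tau^{2-(1-\zeta)^2}=o(P).$$
This region contributes at most $(1+o(1))\mu^2+o(P)$ to $G_0$. Since $J_1(y_1)\le2\mu\phi(y_1)$, we also obtain $\eta(y_1)\le1/L$.

On $y>y_1$ let $w(y)=\mathbb P(U\ne0\mid W=y)=1-(1-\varepsilon)\phi(y)/p(y)$. Then $w'=(1-w)\eta\geq 0$, and so $(1-\varepsilon)\phi\eta^2=w'J$. This region contributes at most $\sup_{y\ge y_1}J(y)$. We bound that supremum by splitting the convolution:

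- The range $v\le1/L$ gives at most $\mu\phi(y_1-1/L)=o(P)$, since $\mu\le\varepsilon\le\tau^{1/4}$.
- The range $1/L<v\le(1-2\zeta)M$ gives $O(\tau L^4e^{-\zeta^2M^2/2})=o(P)$.
- On the remaining range, $\varrho\le(1-2\zeta)^{-4}P$.

Letting $\zeta\to0$ proves (13).

**Step 3: negative values of $g$.** Because $\pi$ decreases, the posterior of $U$ is stochastically dominated by $\mathsf N(y,1)$ conditioned to exceed $a$. Hence
$$0\le\eta(y)\le\max(y,a)+1. \tag{14}$$
If $a\le v\le1/L$, then $\phi(y-v)\le2\phi(y)$ for $y\le L/2$. Together with (14), this gives
$$-g(v)\le\mathbb E\,\eta(v+N)^2\le3G_0+o(P). \tag{15}$$

Next let $v\ge\max(a,1/L)$. The integrand of $g(v)$ is negative only when $\eta(v+N)>2v$, which forces $v+N>y_1$. If $v\le y_1/2$, this gives $N>y_1/2$. If $v>y_1/2$, then (14) gives $N>v-1$. In both cases $N\ge\max(v,y_1/2)-1$ and $\eta\le2N+2$. Thus
$$-g(v)\le\mathbb E[(2N+2)^2;\,N\ge y_1/2-1]\le\tau^{1/5}.$$
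In the first two terms of (11), such $v$ have total weight $O(\tau L^4)$, while $v\le1/L$ has weight $O(\varepsilon)$. Negative values of $g$ therefore cost only $o(\mu^2+P)$ in these terms.

**Step 4: positive values of $g$.** Fix $K>2$. Let $v\in[(1+\zeta)\bar M,K\bar M]$ and $y=v+O(1)$. Then $p(y)$ is at least a constant times $P/v$. For fixed $b>0$, the contribution to $p(y)$ from $U\le(1-b)v$ is at most
$$\phi(y-1/L)+O(\tau L^4)e^{-b^2v^2/3}=o(P/v).$$
With (14), this shows $\eta(y)=(1+o(1))v$. By Step 3, $g(v)\ge(1-o(1))v^2$ uniformly on this interval.

On the same interval, $\kappa(v/a)=(8+o(1))(1+\delta)/M^2$ and $\varrho(v)\ge P(\bar M/v)^4$. Integrate $\kappa g\varrho/v$ over it, and then let $\zeta\to0$ and $K\to\infty$. We obtain
$$\varepsilon\,\mathbb E[\kappa(A_0)g(aA_0)]\ge(4+4\delta-o(1))\,P\bar M^2/M^2-o(\mu^2). \tag{16}$$

If $a\le1/L$ and $y$ is bounded, then $p(y)\le\phi(y)+\varepsilon$ and
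$$J(y)\ge(1-o(1))\phi(y)\,\mathbb E[U;U\le L^{-1/2}]=(1-o(1))\mu\phi(y).$$
Hence $\mathbb E\eta(a+N)\ge(1-o(1))\mu$. Using (15), $c\to4$ and $\mu\sim\frac43\varepsilon a$, we get
$$\varepsilon c\,g(a)\ge(6-o(1))\mu^2-o(P). \tag{17}$$
For $a>1/L$, inequality (17) follows from Step 3.

Finally, $\varepsilon R\pi(R)g(aR)\le\varepsilon a^2R^3\pi(R)=O(\varepsilon^2a^2/L^4)$. This is $o(\mu^2)$ if $a\le1/L$, and $o(P\bar M^2/M^2)$ otherwise. Substituting (13), (16) and (17) in (11) gives
$$2(G-V)\ge(4\delta-o(1))\,P\bar M^2/M^2+(2-o(1))\mu^2>0 .\qquad∎$$

### E. Proof of Proposition III.4

For $\beta\in(0,2)$, let $\mathcal H_\beta$ be the class of variables with $0<\mathbb EU^2<\infty$ for which $u^\beta T_U(u)$ is nondecreasing, where $T_U(u)=\mathbb E[U^2;|U|>u]$. If $A$ is $\alpha$-heavy, then $\sqrt sX\in\mathcal H_{\alpha-2}$ for all $s$ and $\varepsilon$. For $U\in\mathcal H_\beta$, the function $T_U$ is locally Lipschitz, and the density of $|U|$ on $(0,\infty)$ is at most
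$$\beta\,T_U(u)/u^3. \tag{18}$$

**Lemma III.7.** *Along any sequence in $\mathcal H_\beta$ with $U\to0$ in probability, $\limsup V/G\le\beta/2$.*

*Proof.* We pass to subsequences freely. Let $\tau=T_U(1)$.

Suppose first that $\tau$ is bounded away from zero. Choose $t\to\infty$ with $t^4\,\mathbb P(|U|>1)\to0$, and let $f(y)=y\mathbf 1\{|y|>t\}$. Then
$$\mathbb E(U-f(W))^4\le\mathbb E[U^4;|U|\le1]+\mathbb E[(t+|N|)^4;|U|>1]+\mathbb E[N^4;|W|>t]\to0 .$$
By (7), $V\to0$ and $G\ge\tau-o(1)$, as required.

Now suppose $\tau\to0$. Put $M^2=2\log(1/\tau)$ and $T_*=T_U(M)\in[\tau M^{-\beta},\tau]$. For $u\le1$ we have $\mathbb EU^2\le u^2+\tau u^{-\beta}$, so
$$\mathbb EU^2\le2\tau^{2/(2+\beta)}. \tag{19}$$
The exponent exceeds $1/2$ because $\beta<2$.

*Lower bound on $G$.* Apply (8) with $t=(1+2\zeta)M$. The positive part is at least $(1-o(1))(1+3\zeta)^{-\beta}T_*$. The negative part is at most
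$$\mathbb E[N^2;|N|>(1+\zeta)M]+\mathbb P(|U|>\zeta M)\le o(T_*)+\zeta^{-4}T_*/M^2 .$$
Hence $G\ge(1-o(1))T_*$.

*Upper bound on $V$.* Let $D=\mathbf 1\{|U|>M/2\}$. Split $p=p_0+p_1$ according to the value of $D$, and let $w=p_1/p$.

Uniformly on $|y|\le1.1M$ we have $p_0(y)=(1+o(1))\phi(y)$. Indeed, in $\mathbb E[e^{Uy-U^2/2};D=0]$, the range $|U|\le1$ contributes $1+O(e^{2M}\mathbb E|U|)=1+o(1)$ by (19). The range $1<|U|\le M/2$ contributes at most $\tau e^{0.425M^2}=\tau^{0.15}$. Splitting at $|U|=1$ and using Gaussian tails also gives
$$\mathbb E[W^4;\,D=0,\,|W|>1.1M]\le\tau^{1.2}. \tag{20}$$

Decompose
$$U-w(W)W=U(1-D)-ND+W(D-w(W)).$$
By Minkowski's inequality, $V^{1/4}\le E_1^{1/4}+E_2^{1/4}+E_3^{1/4}$. Here $E_j$ is the mean square of the conditional second moment, given $W$, of the $j$th term.

By (9), (19) and (20),
$$E_1\le2\big(2\,\mathbb EU^2+\tau^{3/4}\big)^2+\tau^{1.2}=o(T_*).$$
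By Jensen's inequality, $E_2\le3\,\mathbb P(D=1)=O(T_*/M^2)$. It remains to bound
$$E_3=\int y^4\frac{p_0^2p_1^2}{(p_0+p_1)^3}\,dy .$$
By (20) we may restrict this integral to $|y|\le1.1M$.

Let $d=\beta T_*/M^3$, and define $y_0>0$ by $\phi(y_0)=d$, so that $y_0\sim M$. The density bound (18) gives
$$p_1\le32d,\qquad|p_1'|\le32d,\qquad p_1(y_0)+p_1(-y_0)\le(1+o(1))d .$$
We may assume $p_1(\pm y_0)/d\to\theta_\pm$, where $\theta_++\theta_-\le1$.

On each half-line substitute $|y|=y_0+r/M$. For fixed $r$, we have $p_0/d\to e^{-r}$ and $p_1/d\to\theta_\pm$. The integrand is at most $y^4\min(p_0,p_1^2/p_0)=O(M^4d\,e^{-|r|/3})$. By dominated convergence,
$$\frac{E_3}{M^3d}\to\sum_\pm\int_{\mathbb R}\frac{e^{-2r}\theta_\pm^2}{(e^{-r}+\theta_\pm)^3}\,dr=\frac{\theta_++\theta_-}2\le\frac12 .$$
Thus $V\le(\beta/2+o(1))T_*$. ∎

By the lemma, there is $b_\beta\in(0,1)$ such that $V<G$ whenever $U\in\mathcal H_\beta$ and $\mathbb P(|U|>b_\beta)\le b_\beta$. In view of (6), we may take $\varepsilon_0(\alpha)=b_{\alpha-2}$.

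To cover all densities, let $b=b_1$ and suppose $\beta\le b^3/2$. Since $\mathcal H_\beta\subset\mathcal H_1$, only the case $\mathbb P(|U|>b)>b$ remains. Integrating (18) gives $b<\beta\,\mathbb EU^2/(2b^2)$, so $\mathbb EU^2>4$. Then (7) with $f(y)=y$ yields
$$G\ge\mathbb EU^2-1>3\ge V .$$
So $\alpha_0=2+b^3/2$ works. ∎

### F. Proof of Proposition III.5

Let $\sigma=(4-\alpha)/12$. The positive constants $c,C$ below depend only on $A$, $\alpha$ and $c_0$. Take $q_0$ to be a small negative power of $2$. For each power of $2$ with $k^{-1/2}\le q\le q_0$, reserve a separate block $S_q\subset S$ of $\lceil nq^\sigma\rceil$ coordinates. These blocks fit inside $S$ if $q_0$ is small.

We construct unit vectors $v_q$, supported on $S_q$, with $\langle v_q,x\rangle^2\ge qk$.

Put $u_q=q^{-1/2-\sigma}$. In a block of at least $nq^\sigma$ coordinates, the number with $|x_i|>2u_q$ is binomial. Its mean is at least
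$$ckq^\sigma u_q^{-\alpha}\ge ckq^{2-\sigma}\ge cq^{-\sigma}. \tag{21}$$
By Chebyshev's inequality, the count is at least half its mean with probability $1-Cq^\sigma$.

*First block.* For the smallest $q$, let $(i,j)$ maximize $|Y_{ij}|$ within $S_q$. By (21), with probability tending to one, some signal entry in this block has size at least $c\sqrt{1+L}\,k^\sigma$. The largest noise entry is $O_P(\sqrt{\log n})$, which is of smaller order because $\log n=L+\log k$. Hence $|x_ix_j|\ge\sqrt k$, and $Y_{ij}$ has the sign of $x_ix_j$. The vector $v_q=(e_i+\mathrm{sign}(Y_{ij})e_j)/\sqrt2$ then satisfies $\langle v_q,x\rangle^2\ge2\sqrt k\ge qk$.

*From $q$ to $2q$.* Write $x'=x_{S_{2q}}$ and compute
$$z=Y_{S_{2q}\times S_q}v_q=\mu x'+\xi .$$
Here $\xi$ is standard Gaussian and $\mu^2\ge c_0(1+L)q$. Let $\mathsf S_t(y)=\mathrm{sign}(y)(|y|-t)_+$, take $t^2=2L+8\log(1/q)$, and set $v_{2q}=\mathsf S_tz/\|\mathsf S_tz\|$.

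Coordinatewise, $|\xi|\le t+|\mathsf S_t\xi|$. Together with $y\,\mathsf S_t(y)=\mathsf S_t(y)^2+t|\mathsf S_t(y)|$, this gives
$$\langle v_{2q},\mu x'\rangle\ge\|\mathsf S_tz\|-\|\mathsf S_t\xi\|\ge\|\mathsf S_{2t}(\mu x')\|-2\|\mathsf S_t\xi\| .$$
Since $\mathbb E\|\mathsf S_t\xi\|^2\le ne^{-t^2/2}=kq^4$, we have $\|\mathsf S_t\xi\|^2\le kq^3$ with probability at least $1-q$. For small $q_0$ we also have $2t/|\mu|\le u_q$. Using (21), we find that $\mathsf S_tz\neq0$ and
$$|\langle v_{2q},x\rangle|\ge c\sqrt{kq^{1-3\sigma}}-C\sqrt{kq^2}\ge\sqrt{2qk}.$$

The failure probabilities sum to at most $Cq_0^\sigma+o(1)$. Each entry of $Y$ is read at most once. Take $v=v_{q_0}$. ∎

## IV. Proof of Theorem 3

Write $m_n(\gamma)=\mathsf{mmse}(2\gamma L/\varepsilon,n)$ and $m(\gamma)=1-T(u_\gamma)^2$.

**Proposition IV.1.** *The value $m(\gamma)$ is attained in quadratic time. Moreover, for each $\delta'>0$ there is a set $\widehat S(Y)$ of size at most $2k$ with*
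$$\liminf_{n\to\infty}\frac1k\,\mathbb E|\widehat S\cap\mathrm{supp}\,x|\ge\mathbb P(|A|>u_\gamma)-\delta' .$$

**Proposition IV.2.** *We have $\int_0^\infty m(\gamma)\,d\gamma=2$. For every $\Gamma>0$,*
$$\liminf_{n\to\infty}\int_0^\Gamma m_n(\gamma)\,d\gamma\ge2\,\mathbb P(|A|>u_\Gamma).$$

*Proof of Theorem 3.* By Proposition IV.1, $\limsup m_n\le m$ pointwise. Since $0\le m_n\le1$, it follows that $\int_0^\Gamma(m_n-m)_+\to0$. Proposition IV.2 then gives
$$\limsup_{n\to\infty}\int_0^\Gamma|m_n-m|\,d\gamma\le2\,\mathbb P(|A|\le u_\Gamma).$$
The right side vanishes as $\Gamma\to\infty$, so $m_n\to m$ in $L^1$ on bounded intervals. Each $m_n$ is monotone and $m$ is continuous. The convergence therefore holds at every $\gamma>0$. ∎

### A. Proof of Proposition IV.1

Fix a small $\delta>0$ and obtain $v$ from Proposition III.5. Condition on $(x_S,Y_{S\times S})$. Outside an event of probability $\delta+o(1)$, the coefficient in (5) satisfies $2\gamma q_0\le\mu^2/L\le3\gamma$. From now on, restrict all vectors and matrices to $S^c$.

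Let $t^2=2(1+\delta)L$, and let $\mathsf H_t(y)=y\mathbf 1\{|y|>t\}$ act coordinatewise. Starting from the vector $z$ of (5), repeat
$$v\leftarrow\mathsf H_tz/\|\mathsf H_tz\|,\qquad z\leftarrow Yv .$$

**Lemma IV.3.** *Let $z=\mu x+\xi+e$, where $\mu$ is deterministic and $\mu^2/L$ stays in a compact subset of $(0,\infty)$. Suppose that, given $x$, each $\xi_i$ is centered Gaussian with variance at most one. Suppose also that the $2k$ largest entries of $e$ have norm $o_P(\sqrt{kL})$. Put $u=t/|\mu|$. Then the supports of $\mathsf H_tz$ and $\mathsf H_ux$ differ in $o_P(k)$ places, and*
$$\|\mathsf H_tz-\mu\,\mathsf H_ux\|=o_P(\sqrt{kL}).$$

*Proof.* Move into $e$ those $\xi_i$ for which $x_i\ne0$ or $\xi_i^2>(2+\delta)L$. Their squared norm is $O_P(k)$. For every fixed $b>0$, only $o_P(k)$ entries of $e$ exceed $b\sqrt L$ in absolute value. Hence only $o_P(k)$ null coordinates are selected. As $|A|$ has no atoms, only $o_P(k)$ other coordinates are misclassified.

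By uniform integrability of $A^2$, the misclassified coordinates carry $o_P(k)$ of $\|x\|^2$. The selected set has size at most $2k$ with high probability. On it, both $e$ and the remaining part of $\xi$ have norm $o_P(\sqrt{kL})$. ∎

After an application of the lemma, $\|v\mp\bar v\|=o_P(1)$, where $\bar v=\mathsf H_ux/\|\mathsf H_ux\|$ depends only on $x$. The next iterate $Yv$ has the form required by the lemma, with
$$\mu=\pm\sqrt{2\gamma(1-\delta)L\,T(u)},\qquad\xi=\pm Z\bar v .$$
To verify this we bound the three parts of $e$. The error in the rank-one term is $o_P(\sqrt{kL})$ by the law of large numbers. The missing diagonal contributes at most $\sqrt{\lambda/n}\max_ix_i^2=o_P(\sqrt{kL})$.

The third part is $Z(v\mp\bar v)$. By Gaussian concentration and a union bound over $e^{O(kL)}$ sets, all principal submatrices of $Z$ of size $6k$ have operator norm $O_P(\sqrt{kL})$, uniformly. Since $v\mp\bar v$ has at most $4k$ nonzero entries, the $2k$ largest entries of the third part have norm $o_P(\sqrt{kL})$.

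Over any fixed number of iterations, the level $u$ therefore follows
$$u\mapsto(\tilde\gamma\,T(u))^{-1/2},\qquad\tilde\gamma=\gamma\,\frac{1-\delta}{1+\delta}.$$
This map is continuous and nondecreasing. It lies above the identity for $u<u_{\tilde\gamma}$ and below it for $u>u_{\tilde\gamma}$. Its iterates converge to $u_{\tilde\gamma}$, uniformly on compact subsets of $(0,\infty)$.

After a large fixed number of steps, output $\hat x=\sqrt{kT(u_\gamma)}\,v$. Let $\widehat S$ be the support of $v$, or the empty set if that support has more than $2k$ elements. At the final level $u$,
$$\frac{\langle v,x\rangle^2}k=(1-\delta)T(u)+o_P(1),\qquad\frac{|\widehat S\cap\mathrm{supp}\,x|}k=(1-\delta)\,\mathbb P(|A|>u)+o_P(1).$$
Apply (4) and let $\delta\to0$. ∎

### B. Proof of Proposition IV.2

Let $\nu$ be the law of $|A|$. Since $T$ is continuous and $-dT=u^2\,d\nu$,
$$m(\gamma)=\int_0^{u_\gamma}2u^2T(u)\,\nu(du).$$
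We have $u<u_\gamma$ exactly when $\gamma<1/(u^2T(u))$. Tonelli's theorem gives $\int_0^\infty m\,d\gamma=\int2\,d\nu=2$.

For the second claim, let $Y$ be observed at parameter $\Gamma$. The I-MMSE identity [16] reads
$$I(x;Y)=\Big(1-\frac1n\Big)\frac{kL}2\int_0^\Gamma m_n(\gamma)\,d\gamma .$$
Take $\widehat S$ from Proposition IV.1, and let $x'$ be an independent copy of $x$. Then
$$\mathbb E\,e^{L|\widehat S\cap\mathrm{supp}\,x'|}\le(1-\varepsilon+\varepsilon e^L)^{2k}\le4^k .$$
The Donsker–Varadhan inequality gives
$$I(x;Y)\ge L\,\mathbb E|\widehat S\cap\mathrm{supp}\,x|-k\log4 .$$
Divide by $kL$, let $n\to\infty$, and then let $\delta'\to0$. ∎

## References

[1] Y. Deshpande and A. Montanari, "Information-theoretically optimal sparse PCA," *Proc. IEEE ISIT*, 2014. arXiv:1402.2238.

[2] T. Lesieur, F. Krzakala and L. Zdeborová, "Constrained low-rank matrix estimation: phase transitions, approximate message passing and applications," *J. Stat. Mech.*, 2017. arXiv:1701.00858.

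[3] J. Barbier, M. Dia, N. Macris, F. Krzakala, T. Lesieur and L. Zdeborová, "Mutual information for symmetric rank-one matrix estimation: a proof of the replica formula," *NeurIPS*, 2016.

[4] M. Lelarge and L. Miolane, "Fundamental limits of symmetric low-rank matrix estimation," *Probab. Theory Related Fields*, 2019.

[5] J. Barbier, N. Macris and C. Rush, "All-or-nothing statistical and computational phase transitions in sparse spiked matrix estimation," *NeurIPS*, 2020. arXiv:2006.07971.

[6] Q. Berthet and P. Rigollet, "Complexity theoretic lower bounds for sparse principal component detection," *COLT*, 2013.

[7] A. Montanari and A. S. Wein, "Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation," arXiv:2212.06996.

[8] D. Fu, C. Jones, Y. Sohn and A. S. Wein, "Degree-$o(n)$ optimality of approximate message passing," arXiv:2611.35830.

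[9] M. Xu, J. Wang and Y. C. Eldar, "Sparse principal component analysis with energy profile dependent sample complexity," arXiv:2512.15191.

[10] G. Jagatap and C. Hegde, "Sample-efficient algorithms for recovering structured signals from magnitude-only measurements," *IEEE Trans. Inf. Theory*, 2019.

[11] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<\mathcal C$," *IEEE Trans. Inf. Theory*, 2014.

[12] C. Rush, A. Greig and R. Venkataramanan, "Capacity-achieving sparse superposition codes via approximate message passing decoding," *IEEE Trans. Inf. Theory*, 2017.

[13] D. L. Donoho, I. M. Johnstone, J. C. Hoch and A. S. Stern, "Maximum entropy and the nearly black object," *J. Roy. Statist. Soc. B*, 1992.

[14] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

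[15] O. Y. Feng, R. Venkataramanan, C. Rush and R. J. Samworth, "A unifying tutorial on approximate message passing," *Found. Trends Mach. Learn.*, 2022.

[16] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[17] D. Guo, Y. Wu, S. Shamai and S. Verdú, "Estimation in Gaussian noise: properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, 2011.
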